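# Complex Zeros Determine the Sample Size for Identifying Group-wise Mixtures under an Arbitrary Background

Claude

*Autonomous unpublished manuscript*

**Abstract**

In multi-task regression with group-wise mixtures, the effects of a group of predictors on $p$ responses are drawn from a point mass at zero and several Gaussian components. Existing guarantees for this model need a sample size $n$ much larger than the error variance $\sigma^2$. We determine how far this requirement can be lowered when the errors are dependent across responses. We consider a group of fixed dimension with an orthonormalized Gaussian design. The error matrix is arbitrary, except that it is independent of the design and the effects and its columns have root mean square at most $\sigma$.

Let $R$ be the distance from the origin to the nearest complex zero of the moment generating function of the effects. If $n/\sigma$ has a finite limit above $R$, the group can be detected from $\exp(O(\log^2 n))$ responses. If the limit is positive and below $R$, every test is asymptotically powerless in the worst case whenever $\log p=o(n^{1/3})$. The Gaussian centers have a corresponding sharp threshold when the group dimension exceeds twice their number. When $n/\sigma$ is small enough, $e^{\Theta(\sigma)}$ responses are necessary and sufficient for detection. For Gaussian errors with unknown covariance, we locate the thresholds within a factor of two. The results are information-theoretic.

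## 1 Introduction

A gene often has weak effects on many phenotypes, and the pattern of these effects can be more informative than any single one. Yao et al. (n.d.) model this pattern by a multi-task regression in which each group of coefficients follows its own mixture, and they read the mixture components as brain subnetworks. They prove that a two-stage procedure selects the active groups and estimates the Gaussian centers. Their argument first estimates every coefficient vector, with an error proportional to $\sigma/\sqrt n$. It therefore needs $n\gg\sigma^2$.

If the errors are independent across regions, many regions can make up for few subjects, as in the method of moments for Gaussian mixtures (Wu and Yang, 2020). However, the data analysis of Yao et al. fits one chromosome at a time. The error term then contains the effects of all other chromosomes. It can be large compared with the effect of one gene, and it is dependent across regions in an unknown way. We call such an error term a *background*, and ask how many subjects are needed in its presence.

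The answer depends on the complex zeros of the moment generating function of the effects. In the model of Section 2, with $n$ proportional to $\sigma$, two effect distributions can be distinguished from quasi-polynomially many regions if their zeros differ strictly inside the ball of radius $n/\sigma$. If their zeros agree on a slightly larger ball, at least $\exp(cn^{1/3})$ regions are needed. Thus the requirement $n\gg\sigma^2$ can be improved to $n>R\sigma$, and the constant $R$ is sharp. This concerns group selection and the centers. We do not study the labels of individual regions.

The closest earlier work concerns correlated $z$-scores. Efron (2007) showed that correlation distorts their histogram. Schwartzman (2010) and Azriel and Schwartzman (2015) described the distortion, the former by a Hermite series with random coefficients. Sun and Stephens (2018) used that series to estimate an effect distribution, arguing that true signals can often be separated from correlation. Our lower bound uses an exponentiated, multivariate version of the series. Related theory covers one correlated Gaussian sequence (Kotekal and Gao, 2023; Han and Zhang, 2026), a few latent factors (Wang et al., 2017), and one response with independent errors (Fan et al., 2026). To our knowledge, this literature contains no sharp sample size threshold under unrestricted dependence.

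We also draw on ideas from elsewhere. Lane and Bates (1987) used complex zero sets for blind deconvolution, and Gassiat et al. (2022) used analyticity to deconvolve an unknown noise with independent blocks. Flindt and Garrahan (2013) extracted zeros from high-order cumulants.

Section 2 sets up the model. Section 3 describes the estimator and the least favorable background, and Section 4 proves the thresholds. Section 5 returns to Gaussian errors and omitted chromosomes.

## 2 Model

We single out one group of $d$ predictors and write

$$y_j=Xb_j+\varepsilon_j\in\mathbb R^n,\qquad j=1,\dots,p. \tag{2.1}$$

The coefficients $b_j\in\mathbb R^d$ are i.i.d. from a law $F$. The background $E=[\varepsilon_1,\dots,\varepsilon_p]$ collects everything else. We observe $X$ and the $y_j$, and we know a bound $\sigma$ with $\|\varepsilon_j\|\le\sigma\sqrt n$. The group-wise mixtures of Yao et al. are

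$$F_\theta=w_0\delta_0+\sum_{a=1}^K w_aN(\mu_a,I_d). \tag{2.2}$$

For complex vectors, $z\cdot z'=\sum_i z_iz_i'$ is the bilinear product and $\|z\|$ is the Hermitian norm. Let $M_F(z)=\int e^{z\cdot b}\,dF(b)$. Define $R(F_0,F_1)\in(0,\infty]$ as the supremum of the radii $r$ such that, for every unit vector $v\in\mathbb C^d$, the functions $M_{F_0}(\zeta v)$ and $M_{F_1}(\zeta v)$ have the same zeros in $|\zeta|<r$, with the same multiplicities. In particular,

$$R(F):=R(\delta_0,F)=\inf\{\|z\|:M_F(z)=0\}.$$

Suppose $d>K$ and $0<w_0<1$. Along a real direction orthogonal to all the centers, $M_{F_\theta}$ equals $w_0+(1-w_0)e^{\zeta^2/2}$. Hence

$$R(F_\theta)\le\sqrt2\Big(\pi^2+\log^2\frac{w_0}{1-w_0}\Big)^{1/4}. \tag{2.3}$$

We measure the difficulty of distinguishing two laws by

$$\mathcal R(F_0,F_1)=\inf_\psi\Big\{\sup_E\mathbb P_{F_0,E}(\psi=1)+\sup_E\mathbb P_{F_1,E}(\psi=0)\Big\},$$

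where the test $\psi$ may be randomized. Group selection is the case $F_0=\delta_0$.

## 3 Methodology

Let $\kappa_k(F)$ be the $k$-th cumulant tensor of $F$. Up to sampling error, the cumulants of the data are sums of those of the signal and those of the background. The background term can be much the larger. It can nevertheless be removed, because it lies in a set of small metric entropy and is oriented independently of $X$.

Write $X=\sqrt n\,U$, with $U^\top U=I_d$. Let $\mathcal T_k$ be the space of traceless symmetric $k$-tensors on $\mathbb R^n$, and let $D$ be its dimension. For a symmetric $k$-tensor $\tau$ on $\mathbb R^d$, let $\mathcal U\tau$ be the orthogonal projection of $U^{\otimes k}\tau$ onto $\mathcal T_k$. Let $\mathcal C\subset\mathcal T_k$ consist of the projected $k$-th cumulants of all laws on the unit ball of $\mathbb R^n$.

- Step 1, compute the $k$-th cumulant of the empirical law of the vectors $y_j/(\sigma\sqrt n)$. Call its projection onto $\mathcal T_k$ the tensor $T$.
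- Step 2, choose a smallest finite subset of $\mathcal T_k$ that covers $\mathcal C$ to within $2n^{3/2}/\sqrt D$. Let $\Pi$ be the nearest-point map onto this net, and set $\tau^0=0$.
- Step 3, for $i=0,1,\dots$, as long as $s=2^{-i}\ge n^2/D$, draw a fresh standard Gaussian $g\in\mathcal T_k$ and set
$$\tau^{i+1}=\tau^i+\mathcal U^\top\big[T-\mathcal U\tau^i-\Pi(T-\mathcal U\tau^i+sg)\big].$$
- Step 4, let $\hat\kappa_k$ be $\sigma^k$ times the last iterate.

The added noise in Step 3 keeps $\Pi$ from absorbing the remaining signal.

For the lower bound, we build a background whose cumulant generating function is random enough to conceal that of the signal. We work in $\mathbb R^r$, with parameters $m>r$ and $\lambda>0$. Let $g_k$ be independent standard Gaussian elements of the spaces of symmetric $k$-tensors, and put

$$A(t)=\lambda\sum_{k\ge1}m^{-k/2}\langle g_k,t^{\otimes k}\rangle .$$

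For $\|t\|,\|t'\|<\sqrt m$,

$$\mathbb E\,A(t)A(t')=\Xi(t\cdot t'/m),\qquad \Xi(u)=\frac{\lambda^2u}{1-u}. \tag{3.1}$$

We would like a law with moment generating function $e^{t\cdot t/2+A(t)}$. No such law exists in general, even for polynomial $A$ (Marcinkiewicz, 1939), so we approximate. Let $G_k$ be the homogeneous part of degree $k$ in the power series of $e^A$. Let $\phi$ be the standard Gaussian density, and define

$$G_A=\sum_{k=0}^JG_k,\qquad h_A=G_A(-\nabla)\phi. \tag{3.2}$$

The signed density $h_A$ has integral one. For a centered ball $\mathcal B$, let $H_A$ be the normalized positive part of $h_A1_{\mathcal B}$, or any fixed density on $\mathcal B$ if that part vanishes. The background columns will be scaled i.i.d. draws from $H_A$. The main task is to show that very little mass has been discarded.

## 4 Theoretical results

For tensors, $\|\cdot\|$ is the Frobenius norm. The constants $c,C>0$ may change from line to line and depend only on quantities declared fixed. We use the following assumptions.

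- Assumption 1 (design): $d$ is fixed and $X=\sqrt n\,U$, where $U$ is uniformly distributed among matrices with $U^\top U=I_d$. This is a Gaussian design orthonormalized within the group.
- Assumption 2 (background): $E$ is deterministic, with $\max_j\|\varepsilon_j\|\le\sigma\sqrt n$. By conditioning, this covers random backgrounds that obey the bound and are independent of the design and coefficients.
- Assumption 3 (effects): the $b_j$ are independent of $X$, and every law considered satisfies $\int e^{\|b\|^2/L^2}dF\le2$ for a fixed $L$.

We first collect standard facts. Part (i) is the theory of Bargmann (1961), part (ii) is in Stein and Weiss (1971), and part (iii) follows from the inequalities of Sudakov and Dudley (Ledoux and Talagrand, 1991).

**Lemma 1.** *(i) Let $P(t)=\sum_k\langle P_k,t^{\otimes k}\rangle$ be a real polynomial with symmetric coefficients. Let $\xi$ and $z$ be standard real and complex Gaussian vectors. Then $P(-\nabla)\phi=\phi\,\mathcal HP$, where $\mathcal HP(x)=\mathbb EP(x+i\xi)$, and*
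$$\|P\|_{\mathcal F}^2:=\sum_kk!\,\|P_k\|^2=\int(\mathcal HP)^2\phi=\mathbb E|P(z)|^2 .$$
*In this norm, multiplication by $t_i$ is adjoint to $\partial_i$. Homogeneous polynomials of degrees $k$ and $l$ satisfy $\|PQ\|_{\mathcal F}\le\binom{k+l}{l}^{1/2}\|P\|_{\mathcal F}\|Q\|_{\mathcal F}$.*

*(ii) The orthogonal group acts irreducibly on $\mathcal T_k$, and $D=\binom{n+k-1}{k}-\binom{n+k-3}{k-2}$. The orthogonal complement of $\mathcal T_k$ corresponds to the multiples of $t\cdot t$.*

*(iii) A set of Gaussian width $w$ has an $\epsilon$-net of cardinality at most $e^{Cw^2/\epsilon^2}$. In dimension $r$, the supremum of $|\langle g_k,v^{\otimes k}\rangle|$ over the complex unit ball has expectation at most $Ck\sqrt r$.*

The next lemma connects zeros with cumulants. Its second part adapts Ostrowski's overconvergence argument (see Titchmarsh, 1939). Put
$$\Delta_k(F_0,F_1)=\|\kappa_k(F_1)-\kappa_k(F_0)\|/k!.$$

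**Lemma 2.** *Suppose Assumption 3 holds.*

*(i) We have $\|\kappa_k(F)\|\le C^kk!$. If $R_0<R(F_0,F_1)$, then $\sum_kR_0^{2k}\Delta_k(F_0,F_1)^2<\infty$.*

*(ii) For $0<r_1<r_2$ there is an integer $B_0$ with the following property. Suppose $k_n\to\infty$, the moment generating functions of $F_{0n},F_{1n}$ converge locally uniformly to those of $F_0,F_1$, and*
$$\Delta_k(F_{0n},F_{1n})\le r_2^{-k}\qquad\text{for }k_n\le k\le B_0k_n .$$
*Then $R(F_0,F_1)\ge r_1$.*

*Proof of Lemma 2.* (i) By Lemma 1(i), a symmetric tensor satisfies $\|\tau\|^2=\binom{d+k-1}{k}\mathbb E|\langle\tau,v^{\otimes k}\rangle|^2$, with $v$ uniform on the complex unit sphere. It therefore suffices to bound Taylor coefficients along lines. The first claim follows because $|M_F-1|\le1/2$ on a fixed ball.

For the second, take $R_0<R_1<R=R(F_0,F_1)$. The ratio $M_{F_1}(\zeta v)/M_{F_0}(\zeta v)$ is holomorphic and zero-free in $|\zeta|<R$. Each unit vector has a neighborhood on which the denominator is bounded away from zero on some circle with radius in $(R_1,R)$. By the maximum principle and compactness, the ratio is bounded on $|\zeta|\le R_1$, uniformly in $v$. Its logarithm vanishes at zero and has real part bounded above. By the Borel–Carathéodory bound, its coefficients are at most $CR_1^{-k}$.

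(ii) Fix $v$, and let $f_{an}(\zeta)=M_{F_{an}}(\zeta v)$, with limits $f_a$. Let $S_n$ be the derivative of the Taylor polynomial of $\log(f_{1n}/f_{0n})$ of degree $B_0k_n$. The entire function
$$f_{0n}f_{1n}S_n-(f_{1n}'f_{0n}-f_{1n}f_{0n}')$$
vanishes to order at least $B_0k_n$ at zero. By (i) and the hypothesis, its modulus on $|\zeta|=r_2$ is at most $C^{k_n}(B_0k_n)^2$, with $C$ independent of $B_0$ and $v$.

Choose $B_0$ so that $C(r_1/r_2)^{B_0}<1$. By Schwarz's lemma, the function tends to zero uniformly on $|\zeta|\le r_1$. On any circle in that disc avoiding the zeros of $f_0f_1$, it follows that
$$\oint(f_1'/f_1-f_0'/f_0)=\lim_n\oint S_n=0.$$
The argument principle completes the proof. □

Proposition 1 gives the accuracy of the estimator. Propositions 2 and 3 show that the background of Section 3 conceals the signal. The three theorems then follow.

**Proposition 1.** *Suppose Assumptions 1–3 hold and $n/\sigma\to\rho\in(0,\infty)$. Fix $C_1$, and let $3\le k\le C_1\log n$ and $p\ge n^{3k}$. For large $n$, uniformly in $F$ and $E$, with probability at least $1-n^{-1/5}$,*
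$$\|\hat\kappa_k-\kappa_k(F)\|/k!\le2n^2(\sigma/n)^k .$$

*Proof of Proposition 1.* Note that $n^k/(2k!)\le D\le n^k$. Put $\tau=\kappa_k(F)/\sigma^k$, so that $\|\tau\|\le1$ by Lemma 2. Let $H$ be the empirical law of the $\varepsilon_j/(\sigma\sqrt n)$, and let $N\in\mathcal C$ be its projected $k$-th cumulant.

We first bound the sampling error. Given $U$, the empirical moment tensors in Step 1 are unbiased for those of the convolution of $H$ with the law of $Ub/\sigma$. At order $i\le k$, their means have norm at most $2^i$ and their root mean square errors are at most $2^i/\sqrt p$. On moments bounded by $3^i$, the moment–cumulant formula has Lipschitz constant at most $k^{Ck}$. Chebyshev's inequality gives, with probability at least $1-k/n^2$,

$$T=N+\mathcal U\tau+e,\qquad\|e\|\le k^{Ck}n/\sqrt p\le n^{1-k}. \tag{4.1}$$

Next, $\mathcal U$ is nearly an isometry. Adjointness gives $\|(t\cdot t)Q\|_{\mathcal F}^2\ge2n\|Q\|_{\mathcal F}^2$. If $P$ is homogeneous of degree $k$ and depends on $d$ coordinates, its Laplacian has norm at most $dk\|P\|_{\mathcal F}$. Its projection onto the multiples of $t\cdot t$ therefore has norm at most $dk\|P\|_{\mathcal F}/\sqrt{2n}$. Thus

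$$\|I-\mathcal U^\top\mathcal U\|_{op}\le d^2k^2/(2n). \tag{4.2}$$

By irreducibility, the image under $\mathcal U$ of a fixed tensor has second moment matrix proportional to the identity. Summing over an orthonormal basis gives, for fixed $Z\in\mathcal T_k$,

$$\mathbb E\|\mathcal U^\top Z\|^2\le(k+1)^d\|Z\|^2/D. \tag{4.3}$$

We now bound the size of the net. Put $\epsilon=n^{3/2}/\sqrt D$. A $k$-th cumulant is a $k$-th moment plus a polynomial in lower moments. The $k$-th moment lies in the convex hull of $\{v^{\otimes k}:\|v\|\le1\}$. By Lemma 1(iii), this hull has an $\epsilon$-net of log cardinality at most $Ck^2D/n^2$. The lower moments have total dimension at most $2kD/n$, and it suffices to discretize them to precision $n^{-k}$. The net in Step 2 therefore has log cardinality at most
$$Ck^2D(\log n)/n\le Q_0:=D/n^{3/4}.$$

Fix $s\ge n^2/D$. Let $N^\circ=\Pi(N)$ and $\hat N=\Pi(N+sg)$. The nearest-point property gives
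$$\|\hat N-N\|^2\le4\epsilon^2+2s\langle g,\hat N-N^\circ\rangle.$$
Except with probability $e^{-Q_0}$, every net point $Z$ satisfies $\langle g,Z-N^\circ\rangle\le2\sqrt{Q_0}\|Z-N^\circ\|$. Since $\epsilon^2\le s^2Q_0$, we then have $\|\hat N-N\|^2\le Cs^2Q_0$. The tensor $\hat N$ is independent of $U$, so (4.3) and Markov's inequality give

$$\mathbb P\big\{\|\mathcal U^\top(\Pi(N+sg)-N)\|>s/4\big\}\le n^{-1/2}. \tag{4.4}$$

Suppose (4.1) holds and $\|\tau^i-\tau\|\le s=2^{-i}$. The argument of $\Pi$ in Step 3 is $N+sg+Z$, where $Z=\mathcal U(\tau-\tau^i)+e$ has norm at most $2s$. Conditionally on everything except the fresh $g$, this is a Gaussian shift whose likelihood ratio has $L^2$ norm at most $\exp(2)$. By Cauchy–Schwarz and (4.4),
$$\|\mathcal U^\top(\Pi(N+sg+Z)-N)\|\le s/4$$
except on an event of probability $Cn^{-1/4}$. Moreover,
$$\tau^{i+1}-\tau=(I-\mathcal U^\top\mathcal U)(\tau^i-\tau)+\mathcal U^\top e-\mathcal U^\top(\Pi(N+sg+Z)-N).$$
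By (4.1) and (4.2), its norm is then at most $s/2$. A union bound over the $O(k\log n)$ iterations leaves a final error of at most $n^2/D\le2n^2k!/n^k$. □

**Proposition 2.** *Fix $\lambda>0$, $\delta\in(0,1/4)$ and $\alpha\in(0,1)$. There are $c_0,C_0>0$ and $\vartheta\in(0,1)$ such that the following holds for $m\ge C_0$ in each of two cases:*

*(a) $r\le(1-2\delta)m$ and $\ell=m^{1/3}$;*

*(b) $r\le m/C_0$ and $\ell=m$.*

*One can choose $J\in[c_0\ell,\delta m]$ and a centered ball $\mathcal B$ of radius at most $\sqrt m$ so that, with probability at least $1-3\alpha$,*

$$\|H_A-h_A\|_1\le e^{-c_0\ell},\qquad\|G_k\|_{\mathcal F}\le C_0\vartheta^k\quad(0\le k\le J). \tag{4.5}$$

*Proof of Proposition 2.* We begin with the second bound. The number $\mathbb E_A|G_k(z)|^2$ is the coefficient of $(\zeta\zeta')^k$ in $\mathbb Ee^{A(\zeta z)+A(\zeta'\bar z)}$. By (3.1), this function is bounded by a constant when $|\zeta|^2,|\zeta'|^2\le(1-\delta/2)m/\|z\|^2$. Cauchy's estimate and $\mathbb E\|z\|^{2k}\le(r+k)^k$ give

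$$\mathbb E\|G_k\|_{\mathcal F}^2\le C\Big(\frac{1-\delta}{1-\delta/2}\Big)^k=:C\vartheta^{4k},\qquad k\le\delta m. \tag{4.6}$$

Markov's inequality, applied to $\sum_k\vartheta^{-2k}\|G_k\|_{\mathcal F}^2$, proves the second bound with probability at least $1-\alpha$. For the first bound we use

$$\|H_A-h_A\|_1\le2\int_{\{h_A\le0\}\cup\mathcal B^c}|h_A|
\le2\|G_A\|_{\mathcal F}\Big(\int_{\{h_A\le0\}\cup\mathcal B^c}\phi\Big)^{1/2}. \tag{4.7}$$

*Case (a).* Take $\mathcal B=\{\|x\|^2\le(1-\delta)m\}$, whose complement has Gaussian measure at most $e^{-cm}$. Let $q$ be the largest even integer below $c_1m^{1/3}$, and let $J=C_2q^2$. We choose the integer $C_2$ large and then $c_1$ small. It suffices to prove

$$\mathbb P\{h_A(x)\le0\}\le e^{-q}\qquad\text{for every }x\in\mathcal B. \tag{4.8}$$

Indeed, (4.6)–(4.8) imply $\mathbb E\|H_A-h_A\|_1\le Ce^{-q/2}$, and Markov's inequality applies.

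Fix $x\in\mathcal B$, and put
$$u=\|x\|^2/m,\qquad \gamma=\tfrac12\{\Xi(u-r/m)-\Xi(u)\},\qquad W=e^{-A(x)-\gamma}\,\mathcal HG_A(x).$$
The variable $W$ is real and has the sign of $h_A(x)$. We show that $\mathbb E(W-1)^q\le e^{-q}$, which gives (4.8).

Let $t_a=x+i\xi_a$ for independent standard Gaussian vectors $\xi_1,\dots,\xi_q$. For $S\subset\{1,\dots,q\}$,
$$\mathbb EW^{|S|}=e^{-\gamma|S|}\,\mathbb E_\xi T_S,\qquad T_S=\mathbb E_A\prod_{a\in S}e^{-A(x)}G_A(t_a).$$
By (3.1), for small $\zeta$ the function $\mathbb E_A\exp\sum_{a\in S}\{A(\zeta_at_a)-A(x)\}$ equals

$$\Psi_S(\zeta)=\exp\Big\{\frac12\sum_{a,b\in S}\Big[\Xi\Big(\frac{\zeta_a\zeta_b\,t_a\cdot t_b}{m}\Big)-\Xi\Big(\frac{\zeta_a\,t_a\cdot x}{m}\Big)-\Xi\Big(\frac{\zeta_b\,t_b\cdot x}{m}\Big)+\Xi(u)\Big]\Big\}.$$

Thus $T_S$ is the Taylor polynomial of $\Psi_S$, of degree $J$ in each variable, evaluated at $\mathbf 1=(1,\dots,1)$. The points $t_a$ may lie outside the ball where $A$ converges. Only their bilinear products enter $\Psi_S$, and this is what yields the sharp constant.

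The products $t_a\cdot x/m$ and $t_a\cdot t_b/m$, for $a\ne b$, have mean $u$. The products $t_a\cdot t_a/m$ have mean $u-r/m$. All these means have modulus at most $1-\delta$. Let $\omega$ be the largest deviation of any of the products from its mean. Bernstein's inequality gives

$$\mathbb P(\omega>y)\le Cq^2e^{-cmy^2},\qquad0\le y\le1. \tag{4.9}$$

On $\{\omega\le\delta/2\}$, the function $\Psi_S$ is holomorphic and bounded by $e^{Cq^2}$ on the polydisc of radius $1+\delta/8$. For large $C_2$, Cauchy's estimate gives
$$|T_S-\Psi_S(\mathbf 1)|\le e^{Cq^2}qC^q(1+\delta/8)^{-J}\le e^{-q^2}.$$

For arbitrary $\xi$, put $L_a=2+2\|t_a\|/\sqrt m$. The bound $e^{Cq^2}$ holds on $|\zeta_a|\le1/L_a$, so $|T_S|\le e^{Cq^2}\prod_{a\in S}2L_a^J$. Since $J\le m$, we have $\mathbb EL_a^{2J}\le C^J$. By Cauchy–Schwarz and (4.9),
$$\mathbb E[\,|T_S|;\ \omega>\delta/2\,]\le C^{Jq}e^{-cm}\le e^{-q^2},$$
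because $Jq\le C_2c_1^3m$ and $c_1$ is small.

On $\{\omega\le\delta/2\}$, the definition of $\gamma$ gives
$$e^{-\gamma|S|}\Psi_S(\mathbf 1)=\exp\sum_{a,b\in S}\beta_{ab},\qquad|\beta_{ab}|\le C\omega,$$
where the $\beta_{ab}$ do not depend on $S$. Expand the exponentials in monomials and sum over $S$ with signs $(-1)^{q-|S|}$. Only monomials involving all $q$ indices survive, and these have degree at least $q/2$. The modulus of the sum is therefore at most
$$\sum_{j\ge q/2}\frac{(Cq^2\omega)^j}{j!}\le e^{-3q}\exp(e^6Cq^2\omega).$$
Integrating with (4.9) and adding the two errors above,
$$\mathbb E(W-1)^q\le Cq^2e^{-3q+Cq^4/m}+C^qe^{-q^2}\le e^{-q}$$
for small $c_1$ and large $m$. This proves (4.8).

*Case (b).* Take $\mathcal B=\{\|x\|\le\sqrt m/8\}$ and $J=\lfloor c_1m\rfloor$, with $c_1$ small. Again $\mathcal B^c$ has Gaussian measure at most $e^{-cm}$. By Lemma 1(iii), with probability at least $1-\alpha$,
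$$\sup_{\|t\|\le\sqrt m/2}|A(t)|\le a:=C\sqrt r.$$
On this event $|G_k(t)|\le e^a(2\|t\|/\sqrt m)^k$ for all $t$, and $A$ is $(4a/\sqrt m)$-Lipschitz on $\|t\|\le\sqrt m/4$.

Let $x\in\mathcal B$, and let $\xi^*$ be the projection of $\xi$ onto $\mathcal B$. Separating the events $\xi\in\mathcal B$ and $\xi\notin\mathcal B$ gives
$$|\mathcal HG_A(x)-\mathbb E_\xi e^{A(x+i\xi^*)}|\le e^a(2^{-J}+C^Je^{-cm})\le e^{a-c'm}.$$
The mean $a_x=\mathbb E_\xi A(x+i\xi^*)$ is real, by the symmetry $\xi\mapsto-\xi$, and is at least $-a$. For large $C_0$ the Lipschitz constant is small, so Gaussian concentration gives $\mathbb E_\xi|e^{A(x+i\xi^*)-a_x}-1|\le1/2$. Hence
$$\mathcal HG_A(x)\ge e^{-a}/2-e^{a-c'm}>0$$
throughout $\mathcal B$. Now (4.7) proves the first bound in (4.5). □

**Proposition 3.** *Fix laws $F_0,F_1$ satisfying Assumption 3, and fix $0<R_0<R(F_0,F_1)$, $\delta\in(0,1/4)$ and $\alpha\in(0,1)$. There are $c,C_0>0$ such that the following holds in either case of Proposition 2, provided $m\ge C_0$ and $p\le e^{c\ell}$.*

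*There is a random array $(v_1,\dots,v_p)$ in $\mathbb R^r$, independent of the $b_j$ and with all $\|v_j\|\le\sqrt m$, such that for every $V\in\mathbb R^{r\times d}$ with $\|V\|_{op}\le R_0/\sqrt m$, the laws of $(v_j+Vb_j)_{j\le p}$ under $F_0$ and $F_1$ are within total variation distance $9\alpha$.*

*Proof of Proposition 3.* Draw $A$, and then draw the $v_j$ independently from $H_A$. This construction does not involve $V$. Let $S_a$ be the law of $Vb$ under $F_a$, let $M_a$ be its moment generating function, and put $\Lambda=\log(M_1/M_0)$.

Replacing $A$ by $A+\Lambda$ shifts the Gaussian sequence $(g_k)$ by a vector of squared length at most
$$\lambda^{-2}\sum_kR_0^{2k}\Delta_k(F_0,F_1)^2.$$
By Lemma 2(i), we can fix $\lambda$ so large that the laws of $A$ and $A+\Lambda$ are within total variation distance $\alpha$. Both series then satisfy (4.5) with probability at least $1-7\alpha$. We work on this event.

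By Assumption 3, the part of $M_a$ of degree $l$ has $\mathcal F$-norm at most $\mathbb E\|Vb\|^l/\sqrt{l!}\le\eta^l$, where $\eta=C/\sqrt m$. By Lemma 1(i), the parts of degree $j$ in $G_AM_1$ and $G_{A+\Lambda}M_0$ have norm at most
$$C_0\sum_{l=0}^j\binom jl\vartheta^{j-l}\eta^l=C_0(\vartheta+\eta)^j.$$
These bounds are summable for large $m$. Taylor expansion of the translations therefore gives
$$h_A*S_1=\phi\,\mathcal H(G_AM_1),\qquad h_{A+\Lambda}*S_0=\phi\,\mathcal H(G_{A+\Lambda}M_0).$$
The two series agree through degree $J$, since $e^AM_1=e^{A+\Lambda}M_0$. Consequently,
$$\|H_A*S_1-H_{A+\Lambda}*S_0\|_1\le2e^{-c_0\ell}+2C_0\sum_{j>J}(\vartheta+\eta)^j\le e^{-c'\ell}.$$
Their $p$-fold products are within distance $\alpha$ if $c<c'/2$ and $m$ is large. Averaging over $A$ adds at most $7\alpha$. Replacing the law of $A+\Lambda$ by that of $A$ adds at most $\alpha$. □

**Theorem 1.** *Suppose Assumptions 1–3 hold, $F_0$ and $F_1$ are fixed, and $n/\sigma\to\rho\in(0,\infty)$ as $n\to\infty$.*

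*(i) If $\rho>R(F_0,F_1)$, there is $C$ such that $\mathcal R(F_0,F_1)\to0$ whenever $\log p\ge C\log^2n$.*

*(ii) If $\rho<R(F_0,F_1)$, then $\mathcal R(F_0,F_1)\to1$ whenever $\log p=o(n^{1/3})$.*

*Proof of Theorem 1.* (i) Choose $R(F_0,F_1)<r_1<r_2<\rho$, and take $B_0$ from Lemma 2. Let $k_n=\lceil C_3\log n\rceil$, with $C_3$ so large that $4n^2(\sigma/n)^k\le r_2^{-k}$ for $k\ge k_n$. Call a law $F$ *compatible* if

$$\|\hat\kappa_k-\kappa_k(F)\|/k!\le r_2^{-k}/2\qquad\text{for }k_n\le k\le B_0k_n. \tag{4.10}$$

By Proposition 1, the true law is compatible with probability tending to one, uniformly in $E$. By Lemma 2(ii), $F_0$ and $F_1$ cannot both be compatible for large $n$. We accept $F_0$ exactly when it is compatible.

(ii) Choose $\delta$ and $R_0$ with $\rho/(1-2\delta)<R_0<R(F_0,F_1)$. Apply case (a) of Proposition 3 with $r=n$ and $m=n/(1-2\delta)$, and set

$$\varepsilon_j=\sigma\sqrt{n/m}\;v_j,\qquad V=\sqrt m\,U/\sigma. \tag{4.11}$$

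This background is admissible and independent of $X$, and $y_j=\sigma\sqrt{n/m}\,(v_j+Vb_j)$. Also $\sqrt m\,\|V\|_{op}=m/\sigma\le R_0$ for large $n$. Hence $\mathcal R(F_0,F_1)\ge1-9\alpha$ eventually, for every $\alpha$. □

We turn to the centers. Fix $K$ and positive constants $a_0,\dots,a_3$. Let $\Theta$ be the set of parameters in (2.2) with all weights at least $a_0$, all centers of norm in $[a_1,a_2]$, and all pairs of centers at least $a_3$ apart. We assume it is nonempty. Let $\operatorname{dist}(\theta,\theta')$ be the Hausdorff distance between the two sets of centers.

**Theorem 2.** *Suppose Assumptions 1–3 hold, $d>2K$, and $n/\sigma\to\rho\in(0,\infty)$. Let $R^*=\sup_{\theta\in\Theta}R(F_\theta)$, which is finite by (2.3).*

*(i) If $\rho>R^*$ and $\log p\ge C\log^2n$ for a sufficiently large $C$, there is an estimator with $\operatorname{dist}(\hat\theta,\theta)\to0$ in probability, uniformly in $\theta\in\Theta$ and $E$.*

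*(ii) If $\rho<R^*$ and $\log p=o(n^{1/3})$, then*
$$\liminf_n\,\inf_{\hat\theta}\,\sup_{\theta,E}\ \mathbb P\{\operatorname{dist}(\hat\theta,\theta)\ge a_1/\sqrt2\}\ge1/2 .$$

*Proof of Theorem 2.* (i) Choose $R^*<r_1<r_2<\rho$. Let $\hat\theta\in\Theta$ be any parameter compatible in the sense of (4.10), or an arbitrary one if there is none. The true parameter is compatible with probability tending to one, uniformly. By compactness and Lemma 2(ii), it suffices to show that $R(F_\theta,F_{\theta'})\ge r_1$ implies $F_\theta=F_{\theta'}$.

Write $M_{F_\theta}(z)=w_0+e^{z\cdot z/2}P(z)$, with $P(z)=\sum_{a\ge1}w_ae^{\mu_a\cdot z}$. Define $\tilde w_0$ and $\tilde P$ in the same way for $\theta'$. Since $d>2K$, we may choose coordinates in which neither $P$ nor $\tilde P$ depends on $z_d$.

There is a zero $z^\circ$ of $M_{F_\theta}$ with $\|z^\circ\|<r_1$. Necessarily $P(z^\circ)\ne0$, so $M_{F_\theta}$ is not constant in $z_d$ there. By Hurwitz's theorem, every nearby value of the first $d-1$ coordinates extends to a zero in the same ball. It is also a zero of $M_{F_{\theta'}}$, so
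$$P(z)/w_0=-e^{-z\cdot z/2}=\tilde P(z)/\tilde w_0.$$
Thus $P/w_0=\tilde P/\tilde w_0$ on an open set, and hence everywhere. Evaluation at zero gives $w_0=\tilde w_0$, and then $F_\theta=F_{\theta'}$.

(ii) Choose $\theta$ with $R(F_\theta)>\rho$. Rotate its centers into a subspace orthogonal to their span, obtaining $\theta'\in\Theta$. Both moment generating functions are zero-free in the open ball of radius $R(F_\theta)$, and $\operatorname{dist}(\theta,\theta')\ge\sqrt2a_1$. The claim follows from Theorem 1(ii). □

Further below the threshold, we can determine the order of the logarithm of the number of regions required.

**Theorem 3.** *Suppose Assumptions 1–3 hold. Fix $F$ with $R=R(F)<\infty$, and fix $\alpha\in(0,1/9)$. There are $c,C>0$ such that, for $d<n\le c\sigma$,*
$$\mathcal R(\delta_0,F)\ge1-9\alpha\ \text{ if }p\le e^{c\sigma},\qquad\mathcal R(\delta_0,F)\le2\alpha\ \text{ if }p\ge e^{C\sigma}.$$

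*Proof of Theorem 3.* For the lower bound, use (4.11) and case (b) of Proposition 3, with $r=n$, $R_0=R/2$ and $m=R\sigma/2$.

For the upper bound, take a zero $z^\circ$ of $M_F$ of norm $R$. Choose $\zeta$ with $\zeta^2=-z^\circ\cdot z^\circ$, and draw a uniform real unit vector $u$ orthogonal to the columns of $U$. Put
$$t=(Uz^\circ+\zeta u)/\sqrt n,\qquad\Phi(t)=p^{-1}\sum_je^{t\cdot y_j}.$$
Then $X^\top t=z^\circ$, $t\cdot t=0$, and $|t\cdot\varepsilon_j|\le B:=\sqrt2R\sigma$. The real and imaginary parts of $t$ form a uniformly oriented orthogonal pair of equal length. The law of $t$ is therefore invariant under multiplication by a complex phase.

Under $\delta_0$, the function $\Phi$ is deterministic and entire, with $\Phi(0)=1$. Jensen's formula gives $\mathbb E\log|\Phi(t)|\ge0$. Markov's inequality for $B-\log|\Phi(t)|\ge0$ then gives
$$\mathbb P\{|\Phi(t)|<e^{-B/\alpha}\}\le\alpha.$$
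Under $F$, conditionally on $(U,u)$, the statistic has mean zero and variance at most $Ce^{2B}/p$. Rejecting $\delta_0$ when $|\Phi(t)|<e^{-B/\alpha}$ proves the claim. □

**Remark 1.** *The locations of the thresholds in Theorems 1 and 2 are sharp. We do not claim that the orders $\log^2n$ and $n^{1/3}$ are optimal, and we do not treat equality at the threshold. The estimator of Section 3 searches a very large net and is not computationally efficient. Unlike Yao et al., we keep the group dimension fixed.*

## 5 Application to chromosome-wise analysis

Suppose the omitted predictors form a standard Gaussian matrix $Z$, independent of the fitted group. Let their coefficient vectors $\beta_j$ be arbitrary. The background $\varepsilon_j=Z\beta_j$ then has i.i.d. $N(0,\Sigma)$ rows, with $\Sigma_{jj'}=\beta_j\cdot\beta_{j'}$. For such errors the fitted design can be fixed.

**Corollary 1.** *Replace Assumptions 1 and 2 by the following. The design is fixed, with $X^\top X=nI_d$ and $d$ fixed. The rows of $E$ are i.i.d. $N(0,\Sigma)$ and independent of the $b_j$, and the worst case is taken over all $\Sigma$ with $\max_j\Sigma_{jj}\le\sigma^2$. Then parts (i) of Theorems 1 and 2 remain true. Parts (ii) remain true when $\rho<R(F_0,F_1)/2$ and $\rho<R^*/2$, respectively.*

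*Proof of Corollary 1.* For parts (i), apply one uniform random rotation to $X$ and all the $y_j$. This gives Assumption 1, and the rotated background is independent of the rotated design. Keep only $\lceil\exp(C\log^2n)\rceil$ responses. With probability tending to one, all their error norms are at most $(1+n^{-1/4})\sigma\sqrt n$. We then condition on the background.

For parts (ii), apply Proposition 3 with $r=2n$ and $m=2n/(1-2\delta)$. Let $Z$ be an independent $n\times2n$ standard Gaussian matrix with pseudoinverse $Z^+$, and set
$$\varepsilon_j=\sigma Zv_j/\sqrt m,\qquad V=\sqrt m\,Z^+X/\sigma.$$
Given the $v_j$, this background is admissible. The data are a function of $Z$ and $(v_j+Vb_j)_j$. The matrix $X^\top(ZZ^\top)^{-1}X$ is $n$ times a $d$-dimensional inverse Wishart matrix with $n+d$ degrees of freedom, so it converges in probability to $I_d$. Hence $\sqrt m\,\|V\|_{op}\to2\rho/(1-2\delta)$, which is below $R(F_0,F_1)$ for small $\delta$. Proposition 3 applies conditionally on $Z$, and the proofs conclude as before. □

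The all-zero component plays an unexpected role in these thresholds. Consider Assumptions 1–3 with $d\ge2$, $n/\sigma\to\rho$, and $\log^2n\ll\log p\ll n^{1/3}$. A gene with $N(\mu,I_d)$ effects on every region has a zero-free moment generating function. It is undetectable in the worst case for every fixed $\mu$ and $\rho$. If each of its effects is replaced by zero with probability one half, (2.3) shows that it becomes detectable once $\rho>\sqrt{2\pi}$. This value is exact when $\mu=0$, since every zero then satisfies $\|z\|^2\ge|z\cdot z|\ge2\pi$.

Well-separated subnetworks lower the threshold further. For
$$F=\tfrac12\delta_0+\tfrac14N(\mu,I_d)+\tfrac14N(-\mu,I_d),$$
with $\mu$ along the first axis, $M_F(z/\|\mu\|)$ converges locally uniformly to $(1+\cosh z_1)/2$ as $\|\mu\|\to\infty$. Hurwitz's theorem gives $R(F)\sim\pi/\|\mu\|$.

Whether the factor of two in Corollary 1 is necessary for Gaussian errors remains open.

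## References

Azriel, D. and Schwartzman, A. (2015). The empirical distribution of a large number of correlated normal variables. *Journal of the American Statistical Association*, 110:1217–1228.

Bargmann, V. (1961). On a Hilbert space of analytic functions and an associated integral transform, Part I. *Communications on Pure and Applied Mathematics*, 14:187–214.

Efron, B. (2007). Correlation and large-scale simultaneous significance testing. *Journal of the American Statistical Association*, 102:93–103.

Fan, Z., Shen, Y., Wang, H., and Wu, Y. (2026). Empirical Bayes linear regression in high dimensions: Method of moments and sub-linear sample complexity. arXiv:2608.16771.

Flindt, C. and Garrahan, J. P. (2013). Trajectory phase transitions, Lee–Yang zeros, and high-order cumulants in full counting statistics. *Physical Review Letters*, 110:050601.

Gassiat, É., Le Corff, S., and Lehéricy, L. (2022). Deconvolution with unknown noise distribution is possible for multivariate signals. *The Annals of Statistics*, 50:303–323.

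Han, Q. and Zhang, C.-H. (2026). Empirical Bayes for correlated Gaussian sequence model. arXiv:2607.03596.

Kotekal, S. and Gao, C. (2023). Sparsity meets correlation in Gaussian sequence model. arXiv:2312.09356.

Lane, R. G. and Bates, R. H. T. (1987). Automatic multidimensional deconvolution. *Journal of the Optical Society of America A*, 4:180–188.

Ledoux, M. and Talagrand, M. (1991). *Probability in Banach Spaces*. Springer.

Marcinkiewicz, J. (1939). Sur une propriété de la loi de Gauss. *Mathematische Zeitschrift*, 44:612–618.

Schwartzman, A. (2010). Comment on "Correlated z-values and the accuracy of large-scale statistical estimates". *Journal of the American Statistical Association*, 105:1059–1063.

Stein, E. M. and Weiss, G. (1971). *Introduction to Fourier Analysis on Euclidean Spaces*. Princeton University Press.

Sun, L. and Stephens, M. (2018). Solving the empirical Bayes normal means problem with correlated noise. arXiv:1812.07488.

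Titchmarsh, E. C. (1939). *The Theory of Functions*, second edition. Oxford University Press.

Wang, J., Zhao, Q., Hastie, T., and Owen, A. B. (2017). Confounder adjustment in multiple hypothesis testing. *The Annals of Statistics*, 45:1863–1894.

Wu, Y. and Yang, P. (2020). Optimal estimation of Gaussian mixtures via denoised method of moments. *The Annals of Statistics*, 48:1981–2007.

Yao, Y., Dai, W., Wang, S., Liu, Z., and Zhang, H. (n.d.). Identifying group-wise mixtures in high-dimensional multi-task learning model with an application in reconstructing brain subnetworks. Manuscript.
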